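# Projecting What You Already Know: A Short Proof for Reconstruction-Based Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Lei, Saunshi and Zhuo bound the downstream risk of a linear layer trained on a representation that reconstructs one part of the input from another, assuming approximate conditional independence. We give a short proof of their main theorem under the same hypotheses and the same sample size. One orthogonal projection handles the linear and universal function classes together and reduces the approximation error to a one-line identity. The normal equations and Bernstein's inequality then give the estimation error. No covariance operators, Gaussian special case or low-rank decomposition are needed.

Read literally, the printed bound fails when the label noise is zero or very rare. We state the corrections, show by examples that none can be deleted, and recover the printed form when the noise is not degenerate.

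## 1 Introduction

Reconstruction-based self-supervised learning (SSL) first learns to predict one part $X_2$ of an input from another part $X_1$. It then fits a linear layer on this prediction to estimate a label $Y$. Lee, Lei, Saunshi and Zhuo [LLSZ21] explain its success through approximate conditional independence (ACI) of $X_1$ and $X_2$, given $Y$ and a latent variable $Z$. Their main result, Theorem 4.2 of the arXiv version, bounds the excess risk with $n_2$ labels, with probability $1-\delta$, by

$$
\tilde O\left(\sigma^2\frac{d_2}{n_2}+\frac{\epsilon_{\rm CI}^2}{\beta^2}+\frac{\epsilon_{\rm pre}^2}{\beta^2}\right). \tag{1}
$$

Their proof starts with Gaussian data, passes to general features through cross-covariance operators, and is then merged with a separate argument for misspecified models. This leads us to ask:

*How little is needed to get from approximate conditional independence to a downstream risk bound?*

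Suppose for a moment that the pretext target were the class mean $M=\mathbb E[X_2\mid Y,Z]$. If the class means are linearly independent, then $Y=BM$ for a fixed matrix $B$. Least squares prediction is linear in its target, so $B$ also maps the prediction of $M$ to the prediction of $Y$. For both function classes, $\epsilon_{\rm CI}$ is exactly the distance between the predictions of $M$ and of $X_2$. This is the only use of ACI.

**Contributions.**

- We reduce the approximation error to one identity, common to both function classes (Lemma 3.2).
- We center the downstream regression at its own population solution. Once the sample covariance is controlled, a single mean-zero average remains, and Hölder's and Bernstein's inequalities bound it (Theorem 4.1). Two original hypotheses go unused: subgaussianity of the optimal representation, and the lower bound on the unlabeled sample size.
- We identify where (1) needs correcting (Section 5) and where it holds as printed (Corollary 4.2).

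### 1.1 Related work

**The original proof:** The argument of [LLSZ21] occupies its Appendices A.3, C.2 and D.1–D.4, and we know of no other proof. The matrix $B$ comes from that paper, and our identity extends the total-expectation argument of its Lemma 3.1, which treats exact conditional independence. For ACI, that paper splits the sample feature matrix into a low-rank part and two error matrices. It then compares the empirical and population norms of each error. The comparison does not follow from the hypotheses (Example 5.1), and our proof does not need it.

**Theory for SSL:** Earlier two-view guarantees are due to Ando and Zhang [AZ07] and Kakade and Foster [KF07]. Tosh, Krishnamurthy and Hsu [TKH21] analyze contrastive learning by population arguments with iterated conditional expectations, similar in spirit to Section 3. Du and Xiang [DX24] characterize exact linear recovery beyond conditional independence. Tinati and Tu [TT26] study the asymptotics of two-stage estimation.

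**Random design regression:** Splitting the normal equations into noise and misspecification is standard. We follow Hsu, Kakade and Zhang [HKZ14]. Their Theorem 1 assumes an almost sure bound involving the whole misspecification error, whereas here part of that error is small only in $L^2$. The use of the Hilbert space Bernstein inequality [PS86] in least squares is also standard [CD07]. Our covariance estimate is the usual net argument [Ver12].

### 1.2 Overview of results

Section 2 fixes the setting, Section 3 bounds the approximation error, and Section 4 states the theorem. **The whole proof is Section 3, Lemma A.2 and Appendix B.1.** Section 5 and Appendix B.2 only compare our statement with (1).

## 2 Preliminary

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a random vector or matrix, $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. Second moments $\Sigma_{\xi\zeta}=\mathbb E[\xi\zeta^\top]$ are uncentered, as in [LLSZ21, Appendix D.2]. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\tilde O$ also hides logarithmic factors.

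A vector $\xi$ is $\rho^2$-subgaussian if $\mathbb E e^{\lambda v^\top(\xi-\mathbb E\xi)}\le e^{\lambda^2\rho^2/2}$ for all unit $v$ and real $\lambda$.

### 2.2 Setup and methodology

Abbreviate $d=d_2$ and $n=n_2$. The target $X_2\in\mathbb R^d$ is square integrable. As in [LLSZ21, Section 4], the label $Y$ takes $k$ values and is either scalar or one-hot. Let $K=\max_y|y|$, so $K=1$ for one-hot labels. The latent variable $Z$ takes $m$ values, and $\phi_{\bar y}$ is the one-hot encoding of $(Y,Z)$.

Each function class $\mathcal H$ determines a closed subspace $V$ of $L^2$:

- For the linear class $\mathcal H_1$, $V$ is spanned by the coordinates of given features $\phi_1(X_1)$. An intercept counts as a feature. We put $\Phi=\Sigma_{\phi_1\phi_1}^{-1/2}\phi_1$.
- For the universal class $\mathcal H_u$, $V$ consists of all square-integrable functions of $X_1$.

Let $\Pi$ be the orthogonal projection onto $V$, applied coordinatewise. Suppressing the argument $X_1$, the optimal representation and optimal predictor are

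$$
\psi^*=\Pi X_2,\qquad f^*_{\mathcal H}=\Pi Y .
$$

Put $f^*=\mathbb E[Y\mid X_1]$, $N=Y-f^*$ and $a=f^*-f^*_{\mathcal H}$. For $\mathcal H_u$ we have $a=0$.

*Step 1 (pretext task).* Unlabeled data yield $\tilde\psi\in\mathcal H$ with $\|\tilde\psi-\psi^*\|_2\le\epsilon_{\rm pre}$. We condition on these data throughout.

*Step 2 (downstream task).* Let $\hat{\mathbb E}$ be the average over $n$ fresh i.i.d. copies of $(X_1,Y)$, and let $\hat W$ minimize $\hat{\mathbb E}|Y-W^\top\tilde\psi|^2$. The excess risk is

$$
\mathrm{ER}=\mathbb E_{X_1}|f^*_{\mathcal H}-\hat W^\top\tilde\psi|^2 .
$$

## 3 Guaranteed recovery with one projection

**Assumption 3.1** ([LLSZ21, Assumption 4.1]). The matrix $\Sigma_{X_2\phi_{\bar y}}$ has rank $km$, and $B:=\Sigma_{Y\phi_{\bar y}}\Sigma_{X_2\phi_{\bar y}}^\dagger$ satisfies $\|B\|_{\rm op}=1/\beta$.

**Definition 3.1** (ACI). With $M=\mathbb E[X_2\mid Y,Z]$, let $\epsilon_{\rm CI}=\|\Pi(X_2-M)\|_2$.

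This agrees with both cases of [LLSZ21, Definition 4.1]. For $\mathcal H_u$ it is the same formula. For $\mathcal H_1$, the coordinates of $\Phi$ form an orthonormal basis of $V$, and $M=\Sigma_{X_2\phi_{\bar y}}\Sigma_{\phi_{\bar y}\phi_{\bar y}}^{-1}\phi_{\bar y}$. Hence

$$
\|\Pi(X_2-M)\|_2=\big|\mathbb E[\Phi(X_2-M)^\top]\big|
=\big|\Sigma_{\phi_1\phi_1}^{-1/2}\big(\Sigma_{\phi_1X_2}-\Sigma_{\phi_1\phi_{\bar y}}\Sigma_{\phi_{\bar y}\phi_{\bar y}}^{-1}\Sigma_{\phi_{\bar y}X_2}\big)\big|,
$$

which is the norm of their whitened partial covariance.

**Lemma 3.2** (Approximation error). *Under Assumption 3.1,*

$$
\|f^*_{\mathcal H}-B\tilde\psi\|_2\le\epsilon:=\frac{\epsilon_{\rm CI}+\epsilon_{\rm pre}}{\beta}.
$$

*Proof.* Full column rank gives $B\Sigma_{X_2\phi_{\bar y}}=\Sigma_{Y\phi_{\bar y}}$. Dividing each column by the probability of its class gives $BM=Y$. Since $\Pi$ is linear,

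$$
f^*_{\mathcal H}-B\tilde\psi=B\big[\Pi(M-X_2)+(\psi^*-\tilde\psi)\big].
$$

Take norms. ∎

## 4 Beyond the population level

Let $U$ be $\tilde\psi$ whitened on the range of its second moment matrix. Then $\mathbb E[UU^\top]=I$, the dimension of $U$ is at most $d$, and $U$ and $\tilde\psi$ give the same linear predictors. The remaining hypotheses are the noise condition and Assumptions 3.2 and 4.2 of [LLSZ21].

**Assumption 4.1.** $N$ is $\sigma^2$-subgaussian and $U$ is $\rho^2$-subgaussian. For $\mathcal H_1$, we have $|\Phi a^\top|\le b_0\sqrt d$ almost surely. For $\mathcal H_u$, set $b_0=0$.

We take $\rho\ge1$. This is automatic when $U$ has dimension at least two, since a direction orthogonal to $\mathbb EU$ has variance one.

**Theorem 4.1** (Excess risk). *Let Assumptions 3.1 and 4.1 hold, let $\delta\in(0,1)$, and put $L=\log(8/\delta)$. Suppose that $\eta:=\rho^4(d+L)/n$ is at most a small universal constant. Then with probability at least $1-\delta$,*

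$$
\mathrm{ER}\lesssim
\underbrace{L\,(\ell\sigma^2+b_0^2)\frac dn}_{\text{estimation error}}
+\underbrace{L\,\frac{\epsilon_{\rm CI}^2+\epsilon_{\rm pre}^2}{\beta^2}}_{\text{approximation error}}
+\Delta,
\qquad
\Delta=\min\Big\{\frac{\epsilon^2}{\delta},\ \eta K^2\frac{dL}{n}\Big\}. \tag{2}
$$

*Here $\ell=\log(2k)\log^2(2\rho)$. If $N$ is $\sigma^2$-subgaussian conditionally on $X_1$, one may take $\ell=\log(2k)$.*

The condition on $\eta$ is the original $n\gg\rho^4(d+\log(1/\delta))$. We treat both readings of the noise condition because [LLSZ21] states it marginally and uses it conditionally. The proof is in Appendix B.1.

The remainder $\Delta$ is $O(n^{-2})$ when the other parameters are fixed. It is absorbed in each of the following cases.

**Corollary 4.2** (The original form). *Under the hypotheses of Theorem 4.1, the following hold with probability at least $1-\delta$.*

1. *For fixed $\delta$, $\mathrm{ER}\le\tilde O((\sigma^2+b_0^2)d/n+\epsilon^2)$, with a constant depending on $\delta$. This is (1) for $\mathcal H_u$, and for $\mathcal H_1$ when $b_0\lesssim\sigma$.*
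2. *If $\eta K^2\lesssim\sigma^2+b_0^2$, the same bound holds with only logarithmic dependence on $\delta$.*
3. *Let $Y$ be one-hot and let $b_0$ be a universal constant, as in [LLSZ21]. Then $\mathrm{ER}\le\tilde O(d/n+\epsilon^2)$. If the Bayes error of predicting $Y$ from $X_1$ is at least $(\delta/d)^{O(1)}$, then (1) holds as printed, for both classes. Both bounds hide only powers of $\log(2d/\delta)$.*

**Remark 4.1.** The original proof itself ends with the bound $\tilde O(d/n+\epsilon^2)$, in which $\sigma$ and $b_0$ are treated as constants. The differences between (1) and (2) appear when one tracks $\sigma$ as it tends to zero relative to $b_0$ and $K$.

## 5 Examples: Why the Corrections Are Needed

In each example $Z$ is constant, $S$ is a uniform random sign, and $\tilde\psi=\psi^*$. All hypotheses of the original theorem hold for large $n$. The conclusions persist if $\tilde\psi$ is fitted on enough unlabeled data. With high probability its span is then the same, and $\epsilon_{\rm pre}$ is arbitrarily small.

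**Example 5.1** ($\Delta$ cannot be deleted). Let $J$ be an independent sign with $\mathbb P(J=-1)=\tau=n^{-3}$. In $\mathcal H_u$, take

$$
X_1=(S,J),\qquad X_2=(1,S),\qquad Y=SJ .
$$

Then $\psi^*=(1,S)$ and $M=(1,(1-2\tau)Y)$. So $\sigma=0$, $\rho=1$, $\beta=1-2\tau$ and $\epsilon_{\rm CI}^2=4\tau(1-\tau)$.

With probability $n\tau(1-\tau)^{n-1}\ge1/(2n^2)$, exactly one sample has $J=-1$. Let $s$ be its value of $S$. The fit at $S=s$ is the mean label in that group, which differs from $s$ by at least $2/n$. Since $\mathbb P(S=s,J=1)\ge1/4$, we get $\mathrm{ER}\ge n^{-2}$.

For $\delta=1/(4n^2)$, however, (1) would give $\tilde O(n^{-3})$. Here $\Delta=\tilde O(n^{-2})$ has the correct order.

**Example 5.2** ($b_0^2$ cannot be deleted). In $\mathcal H_1$, let $X_1$ be uniform on $\{\pm1,\pm2\}$, with $Y=\operatorname{sign}X_1$, $X_2=(1,Y)$ and $\phi_1=(1,X_1)$. Then $\sigma=\epsilon=0$, so (1) is zero. But $\psi^*=(1,3X_1/5)$ and $a=Y-3X_1/5\ne0$, and one may take $b_0=1$. By the normal equations and the central limit theorem, $n\,\mathrm{ER}$ converges in law to $|G|^2$. Here $G$ is a centered Gaussian with covariance $\mathbb E[a^2UU^\top]\ne0$.

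**Example 5.3** (Under the marginal reading, $\ell$ must grow with $\rho$). In $\mathcal H_u$, let $X_1\sim\mathrm{Bernoulli}(\tau)$ be independent of $S$, with $\tau\le1/2$. Let $Y=X_1S$, and let $X_2$ be the one-hot encoding of $Y$. Then $\epsilon=0$, $N=Y$, and we may take $\rho^2=1/\tau$.

We may also take $\sigma^2=1/\log(1/\tau)$. Indeed, the odd moments of $N$ vanish, and its even moments are at most the Gaussian ones:

$$
\mathbb EN^{2j}=e^{-1/\sigma^2}\le\sigma^{2j}j!\le\sigma^{2j}(2j-1)!!\qquad(j\ge1).
$$

The fit at $X_1=1$ averages about $n\tau$ signs, so $n\,\mathrm{ER}$ converges in law to $\chi_1^2$. In contrast, $\sigma^2d=3/(2\log\rho)$. A factor of order at least $\log\rho$ is therefore necessary. We do not claim that its square is.

## 6 Conclusion

The downstream guarantee under approximate conditional independence rests on one fact: a linear relation between two targets survives orthogonal projection. The rest is misspecified least squares, where Bernstein's inequality suffices. We have not treated the principal component refinement or the nonlinear CCA results of [LLSZ21].

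## References

[AZ07] R. K. Ando and T. Zhang. Two-view feature generation model for semi-supervised learning. ICML, 2007.

[CD07] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.

[DX24] K. Du and Y. Xiang. Low-rank approximation of structural redundancy for self-supervised learning. arXiv:2402.06884.

[HKZ14] D. Hsu, S. M. Kakade and T. Zhang. Random design analysis of ridge regression. *Found. Comput. Math.* 14, 2014. arXiv:1106.2363.

[KF07] S. M. Kakade and D. P. Foster. Multi-view regression via canonical correlation analysis. COLT, 2007.

[LLSZ21] J. D. Lee, Q. Lei, N. Saunshi and J. Zhuo. Predicting what you already know helps: Provable self-supervised learning. NeurIPS, 2021. arXiv:2008.01064.

[PS86] I. F. Pinelis and A. I. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30(1):143–148, 1986.

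[TKH21] C. Tosh, A. Krishnamurthy and D. Hsu. Contrastive learning, multi-view redundancy, and linear models. ALT, 2021. arXiv:2008.10150.

[TT26] M. Tinati and S. Tu. On the asymptotics of self-supervised pre-training: Two-stage M-estimation and representation symmetry. arXiv:2603.27631.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## A Some Useful Facts

We use two elementary facts [Ver12, Lemmas 5.2, 5.4 and 5.5].

- A centered $\rho^2$-subgaussian scalar has $L^p$ norm $\lesssim\rho\sqrt p$ for $p\ge2$.
- In dimension at most $d$, there is a set of at most $9^d$ unit vectors $v$ such that $\|A\|_{\rm op}\le2\max_v|v^\top Av|$ for all symmetric $A$.

The only other result we import is Bernstein's inequality for vectors, a form of which the original proof also uses.

**Theorem A.1** ([PS86, Corollary 1]). *Let $\xi_1,\dots,\xi_n$ be independent centered vectors in a Euclidean space, with $\mathbb E|\xi_i|^p\le\frac12p!\,\nu h^{p-2}$ for all integers $p\ge2$. Then for $x>0$,*

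$$
\mathbb P\Big(\Big|\sum_i\xi_i\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2(n\nu+hx)}\Big).
$$

Write $D(\xi)=|\hat{\mathbb E}\xi-\mathbb E\xi|^2$. Since $\mathbb E|\xi-\mathbb E\xi|^p\le2^p\mathbb E|\xi|^p$ and $p^p\le e^pp!$, the theorem has the following consequence. If $\mathbb E|\xi|^p\le p^p\nu h^{p-2}$ for all integers $p\ge2$, then with probability at least $1-2e^{-t}$,

$$
D(\xi)\lesssim\frac{\nu t}{n}+\frac{h^2t^2}{n^2}. \tag{3}
$$

**Lemma A.2** (Products). *Let $|\xi|\le ST$, where $S,T\ge0$ may be dependent. Suppose that $\|S\|_p\le\alpha\sqrt p$ and $\|T\|_p\le\gamma\sqrt p$ for all $p\ge2$, and that $\|S\|_2\le\theta\alpha$. Then for all $p,q\ge2$,*

$$
\mathbb E|\xi|^p\le\theta^{2-2/q}(18pq\alpha\gamma)^p. \tag{4}
$$

*Consequently, for each $q\ge2$, with probability at least $1-2e^{-t}$,*

$$
D(\xi)\lesssim q^2\alpha^2\gamma^2\Big(\theta^{2-2/q}\,\frac tn+\frac{t^2}{n^2}\Big).
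$$

*Proof.* Rescale so that $\alpha=\gamma=1$. We have $(ST)^p\le S^{2-2/q}(1+S+T)^{2p}$, so Hölder's inequality gives

$$
\mathbb E(ST)^p\le(\mathbb ES^2)^{1-1/q}\,\|1+S+T\|_{2pq}^{2p}\le\theta^{2-2/q}(18pq)^p .
$$

Apply (3) with $h=18q$ and $\nu=\theta^{2-2/q}h^2$. ∎

## B Omitted Proofs

### B.1 Proof of Theorem 4.1

Let $g=\mathbb E[YU^\top]U$ be the projection of $Y$ onto the span of the coordinates of $U$. This span lies in $V$, so $g$ is also the projection of $f^*_{\mathcal H}$. By Lemma 3.2, the residual $r=f^*_{\mathcal H}-g$ satisfies $\|r\|_2\le\epsilon$.

**Moments.** Put $\bar\sigma^2=\sigma^2\log(2k)$. For $p\ge2$,

$$
\|U\|_p\lesssim\rho\sqrt{pd},\qquad
\|f^*-g\|_p\lesssim\rho K\sqrt p,\qquad
\|N\|_p\lesssim\bar\sigma\sqrt p. \tag{5}
$$

Indeed, $|\mathbb EU|\le1\le\rho$ gives $\|v^\top U\|_p\lesssim\rho\sqrt p\,|v|$. The triangle inequality in $L^{p/2}$, applied over rows, extends this to $\|AU\|_p\lesssim\rho\sqrt p\,|A|$ for matrices. The first two bounds follow, since $|f^*|\le K$ and $|\mathbb E[YU^\top]|=\|g\|_2\le K$.

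The third is immediate for scalar labels. For one-hot labels, the coordinates of $N$ sum to zero and at most one is positive, so $|N|\le2\max_j|N_j|$. With $p'=p+\log k$, this gives $\|N\|_p\le2k^{1/p'}\max_j\|N_j\|_{p'}\lesssim\bar\sigma\sqrt p$.

**Normal equations.** Let $\hat\Sigma=\hat{\mathbb E}[UU^\top]$. For a unit vector $v$, apply Lemma A.2 with $S=T=|v^\top U|$, $q=2$ and $t=L+3d$. It gives $|v^\top(\hat\Sigma-I)v|^2\lesssim\eta$. By a union bound over $9^d$ vectors, $\|\hat\Sigma-I\|_{\rm op}\le1/2$ except with probability $2e^{-L}=\delta/4$.

On this event the fitted predictor is $g+\hat{\mathbb E}[(Y-g)U^\top]\hat\Sigma^{-1}U$. Both $r$ and $Y-g$ are orthogonal to $U$, so

$$
\mathrm{ER}=\|r\|_2^2+\big|\hat{\mathbb E}[(Y-g)U^\top]\hat\Sigma^{-1}\big|^2
\le\epsilon^2+4D\big((Y-g)U^\top\big). \tag{6}
$$

Split $f^*-g=a+r$ according to which summand is larger:

$$
Y-g=N+R_1+R_2,\qquad
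R_1=(a+r)\mathbf 1_{\{|r|\le|a|\}},\qquad
R_2=(a+r)\mathbf 1_{\{|r|>|a|\}} .
$$

Since $\sqrt D$ is subadditive, it suffices to bound three terms. We take $t=L$, so each bound fails with probability at most $\delta/4$.

**The term $N$.** Apply Lemma A.2 with $S=|U|$, $T=|N|$, $\theta=1/\rho$ and $q=2+\log\rho$. Since $\rho^{2/q}\le e^2$ and $\rho^2L\le n$,

$$
D(NU^\top)\lesssim q^2\bar\sigma^2\rho^2d\Big(\frac{L}{\rho^2n}+\frac{L^2}{n^2}\Big)\lesssim\ell\sigma^2\frac{dL}n .
$$

If $N$ is conditionally subgaussian, the last bound in (5) holds given $X_1$, so $\mathbb E|NU^\top|^2\lesssim\bar\sigma^2d$. For $p\ge3$, use (4) with $q=2$, together with $\rho^{p-1}\le\rho^{2(p-2)}$. Then (3) applies with $\nu\asymp\bar\sigma^2d$ and $h\asymp\bar\sigma\rho^2\sqrt d$. As $\rho^4L\le n$, it gives the same bound with $\ell=\log(2k)$.

**The term $R_1$.** For $\mathcal H_u$ this term vanishes. For $\mathcal H_1$, we have $U=Q\Phi$ with $QQ^\top=I$, so $|U|\le|\Phi|$. Hence $|R_1U^\top|\le2|a||\Phi|\le2b_0\sqrt d$, and (3) gives

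$$
D(R_1U^\top)\lesssim b_0^2\frac{dL}{n}.
$$

**The term $R_2$.** We have $\|R_2\|_2\le2\epsilon$ and $|R_2|\le|f^*-g|$. Apply Lemma A.2 with $S=|R_2|$, $T=|U|$, $\theta\asymp\epsilon/(\rho K)$ and $q=3$:

$$
\begin{aligned}
D(R_2U^\top)
&\lesssim\rho^4K^2d\Big[\Big(\frac{\epsilon}{\rho K}\Big)^{4/3}\frac Ln+\frac{L^2}{n^2}\Big]\\
&\le L\,(\epsilon^2)^{2/3}\Big(\eta^2K^2\frac dn\Big)^{1/3}+\eta K^2\frac{dL}n
\ \lesssim\ L\epsilon^2+\eta K^2\frac{dL}n .
\end{aligned}
$$

Alternatively, Cauchy–Schwarz gives $|\hat{\mathbb E}[R_2U^\top]|^2\le\|\hat\Sigma\|_{\rm op}\,\hat{\mathbb E}|R_2|^2$, and likewise $|\mathbb E[R_2U^\top]|^2\le4\epsilon^2$. By Markov's inequality, $\hat{\mathbb E}|R_2|^2\le16\epsilon^2/\delta$ except with probability $\delta/4$. On the covariance event this yields $D(R_2U^\top)\lesssim\epsilon^2/\delta$.

Choose in advance the smaller of these two deterministic bounds. Then $D(R_2U^\top)\lesssim L\epsilon^2+\Delta$.

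The four events hold together with probability at least $1-\delta$. Substituting the three bounds into (6) proves (2). ∎

### B.2 Proof of Corollary 4.2

Parts 1 and 2 follow from the first and second entries of the minimum defining $\Delta$.

For part 3, we have $K=1$, and $k\le d$ by Assumption 3.1. By Hoeffding's lemma, $N$ is $1$-subgaussian given $X_1$. The conditional case of Theorem 4.1 therefore gives

$$
\mathrm{ER}\lesssim L\Big(\log(2k)\frac dn+\epsilon^2\Big).
$$

Let $\pi$ be the Bayes error. Whenever the Bayes classifier errs, the observed label has conditional probability at most $1/2$, so some $N_j\ge1/2$. Chernoff's bound gives $\pi\le ke^{-1/(8\sigma^2)}$, that is, $1\le8\sigma^2\log(k/\pi)$. If $\pi\ge(\delta/d)^{O(1)}$, then $d/n\lesssim\sigma^2(d/n)\log(2d/\delta)$, and (1) follows. ∎
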